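# Downward Isotone Cones in Banach Spaces and the Limits of Best Approximation without Continuity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the proper cones in $\mathbb R^3$ that are downward isotone for some norm. Up to linear isomorphism, they are the cones spanned by at most six boundary rays of the circular cone. They are also the only proper cones in $\mathbb R^3$ for which the conclusion of Li's best approximation theorem can hold. In dimension $n\ge3$, every downward isotone proper cone is polyhedral, and the largest possible number of facets lies between $0.95\cdot 6^{(n-1)/2}$ and $3^n$. We also construct downward isotone cones whose metric projection has no increasing selection in any equivalent norm.

## 1. Introduction

Best approximation problems and variational inequalities on a cone $K$ in a Banach space $X$ are fixed point problems involving the metric projection $P_K$. When $P_K$ respects the order $\preccurlyeq$ induced by $K$, they can be solved without continuity assumptions. The price is a restriction on the shape of the cone.

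In general $P_K$ is set-valued, and Li [7] observed that one half of monotonicity is enough. He calls $K$ a *downward isotone cone* if $P_K$ has nonempty values and is *increasing downward*: whenever $x\preccurlyeq y$ and $w\in P_K(y)$, some $z\in P_K(x)$ satisfies $z\preccurlyeq w$. The following is a case of his Theorem 6.1, combined with his Lemmas 5.2 and 6.1.

**Theorem** (Li). *Let $K$ be a regular, downward isotone cone such that every $P_K(x)$ is compact. Then:*

(A) *Every increasing $f:K\to X$ with $f(y_*)\preccurlyeq y_*$ for some $y_*\in K$ has a best approximation point, that is, a point $x_*\in P_K(f(x_*))$.*

Regularity and compactness are automatic in finite dimension. All the isotone cones exhibited in [7] are positive cones of Banach lattices. It is also shown there that the Euclidean projection onto the circular cone
$$L=\{(t,\xi)\in\mathbb R\times\mathbb R^2:\ t\ge\|\xi\|_2\}$$
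is not increasing. Since the norm may be changed, the scope of the theorem is measured by the question
$$\text{Which cones are downward isotone, or satisfy (A), for some norm?}\tag{1}$$

The closest earlier results concern single-valued maps. Isac and Németh [5, 6] proved that a generating cone with increasing projection in a Hilbert space is a lattice cone. In dimension $n$ it therefore has $n$ facets. Continuous increasing retractions were studied in [8, 9], and by [9] a finite-dimensional generating cone admitting one is polyhedral. Kong, Liu and Wu treated certain Banach lattices (see [7, Section 4]). We know of no earlier description of the cones in (1).

In this paper we prove the following for proper cones.

1. In $\mathbb R^3$, both parts of (1) have the same answer. The cone must have at most five extreme rays, or six that lie on a conic, and this is sufficient (Theorem 4.3). The conic arises from Pascal's theorem.
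2. In dimension three, the largest number of facets of a downward isotone cone is $6$ for general norms, $5$ for smooth norms, $4$ for strictly convex norms, and $3$ for norms with both properties (Theorem 4.6).
3. In dimension $n\ge 3$, a cone satisfying (A) has fewer than $3^n$ facets, and some downward isotone cones have at least $0.95\cdot6^{(n-1)/2}$ facets (Theorem 3.2 and Corollary 5.2).

The pentagonal and hexagonal cones in item 1 have no increasing selection of $P_K$ in any norm. Theorem 5.3 gives a stronger example in infinite dimension. So Li's set-valued hypothesis cannot be reduced to a single-valued one.

## 2. Preliminaries

All spaces are real, and all cones are closed, convex and pointed. A cone is *proper* if it is also generating. It is *regular* if every decreasing sequence in it converges. We write $K^*$ for the dual cone and $d(x)=\operatorname{dist}(x,K)$. A functional is *strictly positive* if it is positive on $K\setminus\{0\}$. A *base* is a section $K\cap\{t=1\}$ by such a functional $t$.

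For $\varphi\in K^*$ with $\|\varphi\|=1$, put
$$N(\varphi)=\{p:\|p\|=\varphi(p)=1\},\qquad Z(\varphi)=\{x:d(x)=-\varphi(x)\}.$$

**Lemma 2.1.** *Let $\dim X<\infty$. Every $x\notin K$ lies in some $Z(\varphi)$. Moreover, $Z(\varphi)=(K\cap\ker\varphi)-\mathbb R_+N(\varphi)$, and*
$$P_K(x)=K\cap\ker\varphi\cap\big(x+d(x)N(\varphi)\big)\quad\text{for }x\in Z(\varphi).\tag{2}$$

*Proof.* The first statement is the separation theorem. The others are the equality case of $\|z-x\|\ge\varphi(z)-\varphi(x)\ge-\varphi(x)$ for $z\in K$. □

We say that $P_K$ is increasing downward *on a set* if the defining property holds for all $x\preccurlyeq y$ in that set. This is always true on $K$ and on $\{x:0\in P_K(x)\}$.

**Lemma 2.2.** *If $X$ is covered by finitely many closed sets, on each of which $P_K$ is increasing downward, then $P_K$ is increasing downward.*

*Proof.* Let $x\preccurlyeq y$, $x(s)=x+s(y-x)$ and $s_0=0$. If $s_k<1$, one of the sets contains $x(s)$ for values $s>s_k$ arbitrarily near $s_k$, and hence contains $x(s_k)$. Let $s_{k+1}$ be the largest $s\le1$ with $x(s)$ in that set. No set is used twice, so the process reaches $1$. Now apply the hypothesis to consecutive points, starting from $y$. □

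Suppose that $K$ is a proper polyhedral cone in dimension three. We then denote by $\varphi_1,\dots,\varphi_m\in K^*$ the norm-one functionals defining its facets, in cyclic order, with indices modulo $m$. They span the extreme rays of $K^*$. Since the diagonals of a convex quadrilateral cross, distinct indices $a,b,c,b'$ in cyclic order satisfy a relation
$$\alpha\varphi_b+\beta\varphi_{b'}=\gamma\varphi_a+\delta\varphi_c,\qquad\alpha,\beta,\gamma,\delta>0.\tag{3}$$

## 3. Counterexamples for every norm

All our obstructions come from the condition

(W) *If $w\in K$ and $x\preccurlyeq w$, then some $z\in P_K(x)$ satisfies $z\preccurlyeq w$.*

Every downward isotone cone satisfies (W). So does every cone satisfying (A), by the next lemma, which is in the spirit of Davis's converse to Tarski's theorem [3].

**Lemma 3.1.** *If* (W) *fails, then* (A) *fails for an operator taking only two values.*

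*Proof.* Let (W) fail at $x\preccurlyeq w$. For $v\in K$, put $f(v)=x$ if $v\preccurlyeq w$, and $f(v)=w$ otherwise. Then $f$ is increasing and $f(w)\preccurlyeq w$. Suppose $v\in P_K(f(v))$. If $v\preccurlyeq w$, then $v\in P_K(x)$, contrary to the choice of $x$ and $w$. Otherwise $v\in P_K(w)=\{w\}$, which is again a contradiction. □

**Theorem 3.2.** *A proper cone satisfying* (W) *in an $n$-dimensional normed space is polyhedral and has fewer than $3^n$ facets.*

*Proof.* Call $\varphi$ *tangent at* $u\in K$ if it is the only norm-one element of $K^*$ vanishing at $u$. The cone is the intersection of its tangent half-spaces [10, Theorem 18.8], so it suffices to count the tangent functionals.

Let $\varphi\ne\psi$ be tangent at $u$ and $v$ respectively. No nonzero element of $K^*$ vanishes at $u+v$, so $u+v\in\operatorname{int}K$. Take $p\in N(\varphi)$, and $T>0$ so large that $w=T(u+v)-p\in K$. The point $x=Tu-p$ lies in $Z(\varphi)$, with $d(x)=1$ and $x\preccurlyeq w$.

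Let $z$ be given by (W), and put $q=z-x$. Then $q\in N(\varphi)$ by (2), and $q\preccurlyeq Tv$, so $\psi(q)\le0$. Hence $\|\varphi-\psi\|\ge1$.

We finish with Hadwiger's volume argument [4]. The open balls of radius $1/2$ about $0$ and about the tangent functionals are disjoint, and they lie in the ball of radius $3/2$. So there are at most $3^n-1$ tangent functionals. □

For the rest of this section, $K$ is a proper polyhedral cone in a three-dimensional normed space. An *increasing selection* is an increasing map $R$ with $Rx\in P_K(x)$ for all $x$.

**Lemma 3.3.**

(a) *If* (W) *holds and $b\in\{i,i+1\}$, then some $q\in N(\varphi_b)$ has $\varphi_j(q)\le0$ for all $j\notin\{i,i+1\}$.*

(b) *If an increasing selection exists, then for each $b$ some $q\in N(\varphi_b)$ has $\varphi_j(q)\le0$ for all $j\ne b$.*

*Proof.* Choose $v_j$ in the relative interior of the $j$th facet.

(a) Let $\varphi$ be a norm-one combination of $\varphi_i,\varphi_{i+1}$ with positive coefficients. Then $K\cap\ker\varphi$ is a ray $\mathbb R_+r$, and $r+v_j\in\operatorname{int}K$ for $j\notin\{i,i+1\}$. Take $p\in N(\varphi)$ and $x=Tr-p$, with $T$ so large that $w_j=x+Tv_j\in K$ for all these $j$.

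By (2), $P_K(x)$ is a compact subset of the ray, so it has a least element $z$. By (W), $z\preccurlyeq w_j$ for all these $j$ simultaneously. Thus $q=z-x\in N(\varphi)$ satisfies $\varphi_j(q)\le0$. Let $\varphi\to\varphi_b$ and pass to a convergent subsequence of the vectors $q$.

(b) Repeat the argument with $\varphi=\varphi_b$, with $v_b$ in place of $r$, and with all $j\ne b$. Take $z=Rx$, which satisfies $z\preccurlyeq Rw_j=w_j$. □

**Lemma 3.4.** *Let $a,c$ be distinct nonadjacent indices, dividing the other indices into arcs $I$ and $J$. Suppose that* (W) *holds and $|I|,|J|\ge2$, or that an increasing selection exists. Then there is a unit vector $u$ with*
$$\varphi_a(u)=\varphi_c(u)=0,\qquad\varphi_j(u)=1\ \ (j\in I),\qquad\varphi_j(u)=-1\ \ (j\in J).$$

*Proof.* In either case, Lemma 3.3 gives for each $b\in I\cup J$ a vector $q_b\in N(\varphi_b)$ with $\varphi_a(q_b),\varphi_c(q_b)\le0$. For $b\in I$ and $b'\in J$, evaluating (3) at $q_b$ gives
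$$\alpha-\beta\le\alpha+\beta\varphi_{b'}(q_b)=\gamma\varphi_a(q_b)+\delta\varphi_c(q_b)\le0.$$
Evaluation at $q_{b'}$ gives $\beta\le\alpha$, so equality holds throughout. Hence each $q_b$ with $b\in I$ lies on the line $\ker\varphi_a\cap\ker\varphi_c$ and satisfies $\varphi_{b'}(q_b)=-1$ for all $b'\in J$. These vectors therefore coincide, and we take $u$ to be their common value. □

**Theorem 3.5.**

(a) *If* (W) *holds, then $m\le6$. If moreover $m=6$, then the norm is not smooth, and $K$ has a base whose opposite sides are parallel.*

(b) *If an increasing selection exists, then $m\le4$. If moreover $m=4$, then the norm is not smooth.*

*Proof.* Put $k=2$ in (a) and $k=1$ in (b), and assume $m\ge2k+2$. By Lemma 3.4, the three-dimensional space $\{(\varphi_j(x))_j:x\in X\}$ contains every cyclic shift of
$$(c_0,\dots,c_{m-1})=(0,\underbrace{1,\dots,1}_{k},0,-1,\dots,-1).$$
The rank of these shifts is the number of $m$th roots of unity $\zeta$ with $\sum_jc_j\zeta^j\ne0$. This sum is $2k+2-m$ at $\zeta=1$. At the other roots it is $(1+\zeta)(1+\zeta+\dots+\zeta^k)$.

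If $m>2k+2$, the rank is thus at least $m-1\ge4$ for $k=1$, and at least $m-3\ge4$ for $k=2$. This is impossible, so $m=2k+2$.

The vector $u$ of Lemma 3.4 is normed by both $\varphi_b$ and $-\varphi_{b'}$, for $b\in I$ and $b'\in J$. These functionals differ, so the norm is not smooth.

Finally, let $m=6$. Each $\varphi_i+\varphi_{i+3}$ vanishes on the two independent vectors with values $(0,1,1,0,-1,-1)$ and $(-1,0,1,1,0,-1)$. Hence all three sums are multiples of $t=\varphi_1+\varphi_4$. This functional is strictly positive, since facets $1$ and $4$ meet only at $0$. In the base $K\cap\{t=1\}$, sides $i$ and $i+3$ are parallel. □

## 4. Downward isotone cones in dimension three and examples

We now show that these restrictions are sharp.

**Lemma 4.1.** *Let $K$ be a proper polyhedral cone in a three-dimensional normed space. Suppose that a strictly positive functional $\tau$ vanishes on $N(\varphi_i)$, and that each of $\varphi_{i-1},\varphi_{i+1}$ takes a value $\le0$ on $N(\varphi_i)$. Then $P_K$ is increasing downward on $Z(\varphi_i)$.*

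*Proof.* Write $\varphi=\varphi_i$, $\alpha=\varphi_{i-1}$, $\beta=\varphi_{i+1}$ and $F=K\cap\ker\varphi$. The functionals $\alpha,\beta$ are coordinates on $\ker\varphi$. In these coordinates $F$ is the positive quadrant and $\tau$ has positive coefficients.

The set $N(\varphi)$ is a segment or a point of the line $\{\varphi=1,\ \tau=0\}$, along which $\alpha$ and $\beta$ vary in opposite directions. So, for some $a,b\ge0$,
$$N(\varphi)=\{\varphi=1,\ \tau=0,\ \alpha\ge-a,\ \beta\ge-b\}.$$
Let $\ell(x)\in F$ be the point with coordinates $\big((\alpha+a\varphi)(x)\big)^+$ and $\big((\beta+b\varphi)(x)\big)^+$. The map $\ell$ is increasing, and (2) becomes
$$P_K(x)=\{z\in F:\ \ell(x)\preccurlyeq z,\ \tau(z)=\tau(x)\}\qquad(x\in Z(\varphi)).$$
This set is nonempty, so $\tau(\ell(x))\le\tau(x)$.

Now let $x\preccurlyeq y$ in $Z(\varphi)$ and $w\in P_K(y)$. Then $\ell(x)\preccurlyeq\ell(y)\preccurlyeq w$ and $\tau(x)\le\tau(w)$. The segment from $\ell(x)$ to $w$ therefore contains a point $z$ with $\tau(z)=\tau(x)$. This point lies in $P_K(x)$ and satisfies $z\preccurlyeq w$. □

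**Proposition 4.2.** *If a proper cone in $\mathbb R^3$ has a polygonal base whose sides have at most three directions, then it is downward isotone for some norm.*

*Proof.* Three pairwise independent functionals on a plane can be scaled to have sum zero. We may therefore take $X=\mathbb R\times H$, where $H=\{\xi\in\mathbb R^3:\xi_1+\xi_2+\xi_3=0\}$, and
$$K=\{(t,\xi):t\ge0,\ \xi\in tD\},\qquad D=\{\xi\in H:l_j\le\xi_j\le h_j,\ j=1,2,3\}.$$
Here we choose $l_j=\min_D\xi_j$ and $h_j=\max_D\xi_j$. Fix $M>\max_D\|\xi\|_\infty$, and put
$$\|(t,\xi)\|=M|t|+\|\xi\|_\infty.$$

If $\eta\in D$ and $s\geq 0$ with $s\ne t^+$, then $t^+(1,\eta)$ is strictly closer to $(t,\xi)$ than $s(1,\eta)$ is. So all nearest points have first coordinate $t^+$. In particular, $P_K=\{0\}$ on $\{t\le0\}$.

The unit ball $B$ of $H$ is a hexagon with the same three side directions. Hence, for $t,\delta\ge0$,
$$tD+\delta B=\{\xi\in H:tl_j-\delta\le\xi_j\le th_j+\delta,\ j=1,2,3\}.$$
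Thus every $(t,\xi)\notin K$ with $t\ge0$ lies in $Z(\psi)$ for one of the six norm-one functionals
$$\psi=\xi_j-tl_j\quad\text{or}\quad\psi=th_j-\xi_j.$$

Each $N(\psi)$ is a side of $\{0\}\times B$. For example, $N(\xi_1-tl_1)$ has endpoints $(0;1,-1,0)$ and $(0;1,0,-1)$. Each of the other five functionals is $\le0$ at one of these endpoints, and the same holds for the other sides.

If $\psi$ defines a facet, Lemma 4.1 applies with $\tau=t$. Otherwise $K\cap\ker\psi=\mathbb R_+r$ with $t(r)=1$. In that case (2) gives $P_K(x)=\{t(x)r\}$ on $Z(\psi)$, which is increasing. Lemma 2.2 completes the proof. □

**Theorem 4.3.** *For a proper cone $K\subset\mathbb R^3$, the following are equivalent.*

(i) *$K$ is downward isotone for some norm.*

(ii) *$K$ satisfies* (A) *for some norm.*

(iii) *$K$ has a polygonal base whose sides have at most three directions.*

(iv) *$K$ is linearly isomorphic to a cone spanned by at most six boundary rays of $L$.*

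*These conditions hold whenever $K$ has at most five extreme rays. If it has six, they hold exactly when these rays, viewed as points of the projective plane, lie on a conic.*

*Proof.* Every polyhedral cone with $m\le5$ satisfies (iii). This is clear for $m=3$. For $m=4$, the common value of the two sides of (3) is strictly positive and gives a parallelogram as base. For $m=5$, do the same with four of the facets; the fifth adds at most one direction.

Li's theorem gives (i)⇒(ii). By Lemma 3.1, (ii) implies (W). By Theorems 3.2 and 3.5 and the preceding paragraph, (W) implies (iii). Proposition 4.2 gives (iii)⇒(i).

It remains to compare (iii) and (iv), each of which implies $m\le6$. For $m\le4$ both hold, since $K$ is isomorphic to the cone over a regular triangle or a square.

Let $m=6$, and let $u_i$ span $\ker\varphi_i\cap\ker\varphi_{i+3}$. Pascal's theorem and its converse [2] say that six points, no three collinear, lie on a conic exactly when the three intersections of opposite sides of the hexagon are collinear. Here this means that $u_1,u_2,u_3$ lie in a plane $\Pi$.

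Under (iii), they lie in the plane through $0$ parallel to the base. Conversely, suppose that $\Pi$ exists. The functionals $\varphi_1,\varphi_4$ vanish at $u_1$ and have opposite signs at $u_2$. So some combination of them with positive coefficients vanishes on $\Pi$. This combination is strictly positive, and its base has parallel opposite sides. Thus (iii) is equivalent to the conic condition.

Five points always lie on a conic. It remains to show that (iv) holds if $m\in\{5,6\}$ and the extreme rays lie on a conic. No three are collinear, so the conic is nondegenerate, and after a linear change the rays lie on $\partial L\cup(-\partial L)$.

Suppose that both halves occur. Then three generators $r_1,r_2,r_3$ lie on one half and a generator $r_4$ lies on the other. The vectors $r_1,r_2,r_3,-r_4$ span distinct extreme rays of a circular cone. After relabelling the first three,
$$\alpha r_1+\beta r_2=\gamma r_3-\delta r_4$$
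with positive coefficients. This contradicts the extremality of $r_3$ in $K$. □

**Example 4.4** (a square in a strictly convex space). Let $K=\{(t,\xi)\in\mathbb R\times\mathbb R^2:t\ge\|\xi\|_\infty\}$, with the strictly convex norm $3|t|+\|(t,\xi)\|_2$. Then $K$ is downward isotone.

*Proof.* Since $3>\sqrt3$, the nearest point has first coordinate $t^+$, as in Proposition 4.2. Its other coordinates are then the medians of $-t^+,\xi_j,t^+$. The median is $1$-Lipschitz for the maximum norm, so $P_K$ is increasing. □

**Example 4.5** (a pentagon in a smooth space). Let $v_j=(\cos\frac{2\pi j}5,\sin\frac{2\pi j}5)$, and let $K$ be spanned by the vectors $r_j=(1,v_j)$. Put $p_j=(\frac14,-v_j)$, and take as unit ball
$$\operatorname{conv}\{\pm p_j\}+\varepsilon B_2,$$
where $B_2$ is the Euclidean ball. This norm is smooth, and $K$ is downward isotone for small $\varepsilon>0$.

*Proof.* Let $c=\cos\frac\pi5$, and let $\nu_j$ be the unit vector along $v_{j-1}+v_j$. The functional $\psi_j=ct-\langle\nu_j,\xi\rangle$ is a positive multiple of $\varphi_j$. To two decimals,
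$$\psi_j(p_k)=\begin{cases}1.01,&k=j-1,\ j,\\-0.11,&k=j-2,\ j+1,\\-0.80,&k=j+2.\end{cases}$$
Write $\hat\varphi$ for the Euclidean unit vector representing a positive multiple of $\varphi$. The table gives
$$N(\varphi_j)=[p_{j-1},p_j]+\varepsilon\hat\varphi_j.$$
It also gives $N(\varphi)=\{p_j+\varepsilon\hat\varphi\}$ when $\varphi$ is a norm-one combination of $\varphi_j,\varphi_{j+1}$ with positive coefficients.

The functional $t+\langle\nu_j,\xi\rangle/(4c)$ is strictly positive and vanishes at $p_{j-1},p_j$. Also $\psi_{j+1}(p_{j-1})<0$ and $\psi_{j-1}(p_j)<0$. So for small $\varepsilon$, Lemma 4.1 applies to every $Z(\varphi_j)$.

Next put
$$A_j=\{p_j+\varepsilon\hat\varphi:0\ne\varphi\in\operatorname{cone}(\varphi_j,\varphi_{j+1})\},\qquad W_j=\mathbb R_+r_j-\mathbb R_+A_j.$$
The set $W_j$ is closed, since $\psi_j+\psi_{j+1}$ vanishes at $r_j$ and is positive on the compact set $A_j$. For $\lambda,\delta\ge0$ and $a\in A_j$, formula (2) gives
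$$P_K(\lambda r_j-\delta a)=\{\lambda r_j\}.$$
At the two ends of $A_j$, this uses $\psi_{j+1}(p_{j-1}-p_j)<0$ and $\psi_j(p_{j+1}-p_j)<0$.

If $\lambda r_j-\delta a\preccurlyeq\lambda'r_j-\delta'a'$ and $\lambda>\lambda'$, then $\delta a-\delta'a'\in K\setminus\{0\}$. So $P_K$ is increasing on $W_j$, provided that $\operatorname{span}(a,a')\cap K=\{0\}$ for all $a,a'\in A_j$.

To check this, take $j=0$ by symmetry. The vectors $\hat\varphi$ have the form $(\cos\theta/\sqrt2,-\cos\theta/\sqrt2,\sin\theta)$ with $|\theta|\le\pi/4$. Hence $a-a'$ is a multiple of $g=(\kappa,-\kappa,1)$ for some $|\kappa|\le1$. The functional
$$t+\tfrac14\xi_1-\tfrac34\kappa\,\xi_2$$
vanishes at $p_0$ and $g$. It is strictly positive, since $\frac1{16}+\frac9{16}<1$. By compactness in $\kappa$, for small $\varepsilon$ every plane $\operatorname{span}(a,g)$ also meets $K$ only at $0$.

By Lemma 2.1, the closed sets $K$, $Z(\varphi_j)$, $W_j$ and $\{x:0\in P_K(x)\}$ cover $X$. Apply Lemma 2.2. □

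**Theorem 4.6.** *The largest number of facets of a downward isotone proper cone in a three-dimensional normed space is as follows.*

| Norms allowed | all | smooth | strictly convex | smooth and strictly convex |
|---|---|---|---|---|
| Facets | 6 | 5 | 4 | 3 |

*Proof.* For a strictly convex norm, $P_K$ is single-valued, so downward isotonicity makes it an increasing selection. The upper bounds now follow from Theorems 3.2 and 3.5. They are attained by Proposition 4.2, Example 4.5, Example 4.4 and the Euclidean orthant, respectively. □

## 5. Downward isotone cones with exponentially many facets

Take a nonempty finite or countable family of disjoint finite sets, called *blocks*, each with at least two elements. Let $E$ consist of the vectors in $\ell_1$ of their union whose sum over each block is zero. Put
$$X=\mathbb R\times E,\qquad\|(t,\xi)\|=2|t|+\|\xi\|_1,\qquad K=\{(t,\xi):t\ge\|\xi\|_1\}.\tag{4}$$
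Write $\zeta\sqsubseteq\xi$ if every $\zeta_i$ lies between $0$ and $\xi_i$. This is equivalent to $\|\zeta\|_1+\|\xi-\zeta\|_1=\|\xi\|_1$.

**Theorem 5.1.** *The cone in* (4) *is regular and downward isotone, and every $P_K(x)$ is compact.*

*Proof.* The distance from $(t,\xi)$ to $(s,\zeta)\in K$ is at least $2|s-t|+(\|\xi\|_1-s)^+$. On $s\ge0$, this expression has its only minimum at $s=t^+$. The equality case gives
$$P_K(t,\xi)=\{(t^+,\zeta):\ \zeta\in E,\ \zeta\sqsubseteq\xi,\ \|\zeta\|_1=\min(t^+,\|\xi\|_1)\}.\tag{5}$$
This set is nonempty. It is compact because order intervals in $\ell_1$ are compact. The cone is regular because $\|x\|\le3t(x)$ on $K$.

By Lemma 2.2, it suffices to prove the downward property on $\{0\le t\le\|\xi\|_1\}$. Let $(t,\xi)\preccurlyeq(s,\eta)$ lie in this set, and let $(s,\omega)\in P_K(s,\eta)$. Then
$$\omega\sqsubseteq\eta,\qquad\|\omega\|_1=s,\qquad\|\eta-\xi\|_1\le s-t.$$
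Coordinatewise, $\xi^+\wedge\omega^+\ge\omega^+-(\eta-\xi)^+$. Since $\omega$ and $\eta-\xi$ have sum zero on each block $S$,
$$\sum_S\xi^+\wedge\omega^+\ \ge\ \frac12\sum_S\big(|\omega|-|\eta-\xi|\big).$$
The same bound holds for $\xi^-\wedge\omega^-$.

On each block, scale down whichever of these two nonnegative vectors has the larger sum, until the sums agree. Their difference is then a vector $\nu\in E$ with $\nu\sqsubseteq\xi$, $\nu\sqsubseteq\omega$ and
$$\|\nu\|_1\ge s-\|\eta-\xi\|_1\ge t.$$
Scale $\nu$ down to a vector $\zeta$ of norm $t$. Then $(t,\zeta)\in P_K(t,\xi)$ by (5). Also $\|\omega-\zeta\|_1=s-t$, so $(t,\zeta)\preccurlyeq(s,\omega)$. □

**Corollary 5.2.** *Let $\mu(n)$ be the largest number of facets of a downward isotone proper cone in an $n$-dimensional normed space. Then $\mu(3)=6$, and for $n\ge3$,*
$$3^n>\mu(n)\ge\begin{cases}6^{(n-1)/2},&n\text{ odd},\\14\cdot6^{(n-4)/2},&n\text{ even}.\end{cases}$$
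*In particular, $\mu(n)\ge0.95\cdot6^{(n-1)/2}$.*

*Proof.* The upper bounds are Theorems 3.2 and 3.5. For the lower bound, take finitely many blocks, so that $\dim X=1+\sum_S(|S|-1)$.

Every sign pattern that is nonconstant on each block is realized by a vector of $E$ with no zero coordinates. The norm is linear near such a vector, and different such patterns give different functionals on $E$. So $K$ has at least $\prod_S(2^{|S|}-2)$ facets. Use blocks of size three, together with one block of size four when $n$ is even. □

The unit balls of these spaces $E$ are, up to scaling, symmetric edge polytopes. The same facet counts occur in the extremal conjecture of Braun and Bruegge [1] for such polytopes. We have not determined the exact growth rate of $\mu(n)$, nor classified the cones in (1) for $n\ge4$.

**Theorem 5.3.** *Let $K$ be the cone in* (4) *with infinitely many blocks. Every increasing map $R:X\to K$ that fixes $K$ pointwise satisfies*
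$$\sup_{x\notin K}\frac{\|Rx-x\|}{d(x)}=\infty.$$
*Consequently, $P_K$ has no increasing selection in any equivalent norm.*

*Proof.* Take unit vectors $e_1,\dots,e_k\in E$ supported in different blocks. Put $\xi=\sum_je_j$ and $x=(k-1,\xi)$, so that $d(x)=1$. Each point
$$w_j=(k-\tfrac12,\ \xi-\tfrac12e_j)$$
lies in $K$ and satisfies $x\preccurlyeq w_j$.

Write $Rx=(s,\zeta)$. From $0\preccurlyeq Rx\preccurlyeq w_j$ we get
$$\|\zeta\|_1+\|\xi-\tfrac12e_j-\zeta\|_1\le k-\tfrac12=\|\xi-\tfrac12e_j\|_1.$$
Hence $\zeta\sqsubseteq\xi-\frac12e_j$. So $\xi-\zeta$ has norm at least $\frac12$ on each of the $k$ blocks, and $\|Rx-x\|\ge k/2$. □

## 6. Applications to best approximations and variational inequalities

Let $J$ be the duality mapping of $X$. The problem $\mathrm{VI}(f,K)$ asks for $x_*\in K$ and $j\in J(x_*-f(x_*))$ such that $\langle z-x_*,j\rangle\ge0$ for all $z\in K$. By [7, Lemma 2.1], its solutions are exactly the best approximation points of $f$. Li's theorem therefore gives the following.

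**Corollary 6.1.** *Let $K$ be one of the normed cones constructed in Proposition 4.2, Examples 4.4 and 4.5, or* (4). *If $f:K\to X$ is increasing and $f(y_*)\preccurlyeq y_*$ for some $y_*\in K$, then $f$ has a best approximation point and $\mathrm{VI}(f,K)$ is solvable.*

For the pentagonal and hexagonal cones, and for (4) with infinitely many blocks, this cannot be proved by composing $f$ with an increasing selection of $P_K$. By Theorems 3.5(b) and 5.3, no such selection exists.

Our obstructions also apply in arbitrary Banach spaces, through finite-dimensional faces.

**Corollary 6.2.** *Suppose that a cone $K$ in a Banach space has a face $F$, possibly $K$ itself, of finite dimension $n$, and that one of the following holds:*

(a) *$F$ is not polyhedral;*

(b) *$F$ has at least $3^n$ facets;*

(c) *$n=3$ and $F$ fails the conditions of Theorem 4.3.*

*Then, for every equivalent norm, there is an increasing $f:K\to X$ with only two values, satisfying $f(y_*)\preccurlyeq y_*$ for some $y_*\in K$, such that $f$ has no best approximation point and $\mathrm{VI}(f,K)$ has no solution.*

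*Proof.* By Lemma 3.1, it suffices to show that (W) fails. Suppose that it holds. The face $F=K\cap\operatorname{span}F$ is a proper cone in its span.

Let $x\in\operatorname{span}F$ and $w\in F$ with $x\preccurlyeq w$. The point $z\in P_K(x)$ given by (W) satisfies $0\preccurlyeq z\preccurlyeq w$, so it lies in $F$ and hence in $P_F(x)$. Thus $F$ satisfies (W) in its span. This contradicts Theorem 3.2 in cases (a) and (b). In case (c) it contradicts the implication (W)⇒(iii) in the proof of Theorem 4.3. □

In particular, no choice of norm repairs the counterexample $L$ of [7]. The corollary also applies to the positive cone among the self-adjoint bounded, compact or Schatten class operators on a Hilbert space of dimension at least two. Indeed, the positive operators supported on a fixed two-dimensional subspace form a nonpolyhedral face.
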